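# Conditioning Probabilistic Programs on Bare Null Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programs routinely condition on events of probability zero. Because of the Borel–Kolmogorov paradox, it is widely held that such an event does not determine a posterior. Existing semantics therefore ask the user for more: a density, a family of neighborhoods, or a statistic.

This article shows that, for observations generated by the program, the event alone almost surely suffices. We consider languages with loops, branches, and countably many piecewise-analytic primitives and constants. For every event that such a language can express using finitely many real data, we classify the probability measures on the event that are invariant under the measure-preserving maps definable from the primitives. They are the mixtures of explicit measures, each a limit of Bayes posteriors. For almost every output of a program, the event of producing that output carries exactly one invariant probability. It is given by Saad's Bayes rule, whose global minimal rank turns out to depend only on the observed value. Other events carry no invariant probability, or infinitely many. Finally, for loop-free arithmetic programs whose data come from $n$-bit random seeds, we show that the paradox first appears at program size $\Theta(n/\log n)$.

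## 1 Introduction

A probabilistic program describes a random experiment, and an **observe** statement reports something about its outcome. In a discrete language the report is a Boolean predicate. The predicate defines an event $E$, and the program denotes

$$\mathbb P(A\mid E)=\mathbb P(A\cap E)/\mathbb P(E).$$

Nothing else about the predicate matters, so observations may be reordered, repeated, or replaced by logically equivalent ones. This paper asks how much of that survives when $\mathbb P(E)=0$.

### 1.1 Conditioning Probabilistic Programs on Predicates

Consider a program with one real datum $c$.

```
x = sample normal(0,1)
y = sample normal(0,1)
observe y == c*x
```

At $c=1$, the observed line is a level set of both $Y/X$ and $Y-X$. The first statistic gives $X$ a posterior density proportional to $|x|e^{-x^2}$, and the second gives $e^{-x^2}$. This is the Borel–Kolmogorov paradox. It led Kolmogorov (1933) to reject conditioning on an isolated null event. Language designers have accordingly abandoned Boolean observations of continuous variables (Shan and Ramsey 2017; Jacobs 2021; Stein and Staton 2024).

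### 1.2 Conditioning Probabilistic Programs on Statistics

Saad (2026) requires a program to name a statistic $t$ and derives a Bayes rule for the disintegration along $t$. When the trace consists of $d$ uniform seeds, the rule on the fiber $t^{-1}(z)$ reads

$$\mathbb P(dx\mid t=z)\ \propto\ \frac{\mathbf 1[m(x)=\operatorname{rank}(z)]}{Jt(x)}\ \mathsf H^{d-m(x)}(dx).\tag{1}$$

Here $\mathsf H$ is Hausdorff measure, $m(x)$ is the rank of $Dt(x)$, and $Jt(x)$ is the product of its nonzero singular values. The number $\operatorname{rank}(z)$ is the least rank of any program path that can produce $z$.

Three questions remain. The rule is justified by an average over $z$; does anything force it at an individual observation? Saad argues that only a statistic makes conditioning meaningful; can that be proved from more basic principles? And must $\operatorname{rank}(z)$ depend on all the paths of the program?

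### 1.3 This Work: The Event Determines the Posterior

Return to the example, and let $c$ be a typical value of $Y/X$. The rival statistic is now $Y-cX$. It is not a program, since a language has only countably many constants and $c$ is almost surely not among them. We show that a typical null event retains enough of its origin to determine its posterior.

Our only requirement on a posterior is that it respect the measure-preserving changes of variables definable from the primitives. We find all posteriors that meet this requirement.

**Scope.** We use exact real arithmetic, countably additive probabilities, and finitely many data. Primitives are piecewise analytic, which is more restrictive than Saad's $C^1$ setting. The changes of variables may invert analytic maps locally. Our results are semantic and do not include an inference algorithm. They give no posterior for special events such as $\{X=Y\}$, for which we prove that no invariant posterior exists.

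**Contributions.** In this setting we prove the following.

- **(C1)** Two laws of discrete conditioning imply the invariance requirement (§2). We classify the invariant conditionals given any expressible event (§3).
- **(C2)** For almost every output of a program, the fiber has exactly one invariant conditional, namely (1), and $\operatorname{rank}(z)$ is a function of $z$ alone. One semantics on events is thus a disintegration for all programs at once. Conversely, every invariant conditional is a mixture of limits of Bayes posteriors (§4).
- **(C3)** Suppose the data come from $n$-bit random seeds. Then loop-free arithmetic programs of size $s$ exhibit the paradox with probability at most $2^{O(s\log s)-n}$. They always exhibit it once $s$ exceeds a constant multiple of $n/\log n$ (§5).

We discuss language design in §6 and earlier work in §7. Appendices A and B contain the proofs.

## 2 A Probabilistic Language with Boolean Observations

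### 2.1 Primitive Functions

A *box* is a product of bounded open intervals with rational endpoints.

**Definition 2.1.** A *library* $\mathcal A$ is a countable set of real-analytic functions, each defined on a box. It contains the rational polynomials and is closed under restriction to a box, composition, partial differentiation, and local inversion. The last condition means that if $f$ has components in $\mathcal A$ and $Df(a)$ is invertible, then the inverse branch through $a$ has components in $\mathcal A$ on some box around $f(a)$. An *$\mathcal A$-map* is a map on an open set whose components are locally in $\mathcal A$.

Any countable family of analytic primitives and constants generates a library. Division is always available, by inverting $(a,b)\mapsto(a,ab)$. We fix $\mathcal A$ from now on.

**Definition 2.2.** A tuple $a\in\mathbb R^n$ is *generic* if every $f\in\mathcal A$ that vanishes at $a$ is identically zero. Its *closure* is $\operatorname{cl}(a)=\{f(a): f\in\mathcal A\text{ is defined at }a\}$. A *basis* of a tuple $z$ is a generic tuple $w$ with $\operatorname{cl}(w)=\operatorname{cl}(z)$.

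Almost every tuple is generic, and the empty tuple is generic. Every $z$ has a basis, and all its bases have the same length, written $\dim z$ (Lemma A.2). For the smallest library, generic means algebraically independent over $\mathbb Q$, and $\dim z$ is the transcendence degree. We write $w\subset\operatorname{cl}(a)$ when every entry of $w$ lies in $\operatorname{cl}(a)$.

### 2.2 Seeds, Events, and Statistics

Programs have the following syntax, where $k$ ranges over library constants. The *data* $c=(c_1,\dots,c_\ell)$ are arbitrary real inputs.

```
e ::= v | k | c_i | op(e*) | sample D(e*)
b ::= e == e | e < e | not b | b and b
s ::= v = e | observe b | s ; s | if b then s else s | while b do s
```

Randomness comes from a seed $x\in\Omega=(0,1)^{\mathbb N}$ with the uniform product law $\mathbb P$. A sampler is a function of its parameters and fresh coordinates of $x$.

We assume that operations and samplers are piecewise analytic, in the style of Lee et al. (2020). Their domains split into countably many pieces, each cut out by finitely many equations and strict inequalities from $\mathcal A$. On each piece they agree with an $\mathcal A$-map.

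We identify a subset of $(0,1)^d$ with its cylinder in $\Omega$. A measure on $(0,1)^d$ is extended to $\Omega$ by making the other coordinates independent and uniform. A seed is *generic* if all its prefixes $x_{\le d}$ are, and $\operatorname{cl}(x)=\bigcup_d\operatorname{cl}(x_{\le d})$.

An *event over $c$* is a countable union of *basic* sets

$$\{x:\ x_{\le d}\in B,\ F(x_{\le d},c)=0,\ G(x_{\le d},c)>0\},$$

where $B$ is a box and $F,G$ are finite tuples of functions in $\mathcal A$. An *event* is an event over some finite tuple. The seeds on which a program halts and passes all its observations form an event, as one sees by enumerating paths.

A *statistic* is a map $t$ from an open subset of $\Omega$ of full measure to $\coprod_n\mathbb R^n$ that is locally an $\mathcal A$-map of finitely many coordinates. Its fibers are events.

Consider an almost surely terminating program with no data and no observations. At a generic seed, each comparison is either strict or an identity, so the path is locally constant. The program's output therefore agrees with a statistic at all generic seeds. Nongeneric seeds will play no role.

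### 2.3 Two Laws of Conditioning

A *symmetry* is an $\mathcal A$-diffeomorphism $f:U\to V$ between open subsets of $(0,1)^d$ with $|\det Df|=1$. It acts on the first $d$ coordinates of a seed. If $U\cap V=\varnothing$, its *swap* is the involution of $\Omega$ equal to $f$ on $U$, to $f^{-1}$ on $V$, and to the identity elsewhere. Applying a swap to the seed changes no prior probability.

A *semantics* assigns to some events $E$ a probability measure $Q_E$ concentrated on $E$. We consider two laws, both of which hold for elementary conditioning.

- **(L1) Reparameterization.** If $Q_E$ is defined and a swap maps $E$ onto itself, then the swap preserves $Q_E$.
- **(L2) Refinement.** If $F\subset E$ is an event and $Q_E(F)>0$, then $Q_F$ is defined and equals $Q_E(\cdot\mid F)$.

**Definition 2.3.** A *conditional given $E$* is a probability measure $Q$ with $Q(E)=1$ such that
$$Q(f(A))=Q(A)$$
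for every symmetry $f$ and every Borel set $A\subset E\cap\operatorname{dom}f$ with $f(A)\subset E$.

**Proposition 2.4.** *If a semantics satisfies (L1) and (L2), then $Q_E$ is a conditional given $E$ whenever it is defined.*

## 3 Classification of Conditional Distributions

### 3.1 Reference Measures

For a generic tuple $w$, let $\Omega_w$ be the set of generic seeds $x$ with $w\subset\operatorname{cl}(x)$. These are the seeds from which some library map computes $w$.

Two maps that compute $w$ from the same generic seed coincide near that seed. Their coarea measures therefore fit together into one measure that refers to no particular statistic.

**Proposition 3.1.** *For each generic $w\in\mathbb R^r$ there is a unique $\sigma$-finite measure $\lambda_w$ concentrated on $\Omega_w$ such that*
$$\lambda_w=\mathsf H^{d-r}/Jg\quad\text{on }\{g=w\}\tag{2}$$
*for every $\mathcal A$-submersion $g$ from an open subset of $(0,1)^d$ to $\mathbb R^r$. Moreover:*

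1. *Every symmetry preserves $\lambda_w$.*
2. *If $w'=h(w)$ is another basis of $w$, with $h$ an $\mathcal A$-map, then $\lambda_{w'}=\lambda_w/|\det Dh(w)|$.*
3. *If $b\notin\operatorname{cl}(w)$, then $b\notin\operatorname{cl}(x)$ for $\lambda_w$-almost every $x$.*

For the empty tuple, $\lambda_w=\mathbb P$.

### 3.2 The Classification Theorem

Call a generic tuple $w$ *admissible* for $E$ if $0<\lambda_w(E)<\infty$. For such a tuple put
$$Q_w=\lambda_w(\,\cdot\cap E)/\lambda_w(E).$$

**Theorem 3.2.** *Let $E$ be an event. The conditionals given $E$ are exactly the mixtures of the measures $Q_w$ with $w$ admissible, and the $Q_w$ are exactly the extreme conditionals. Two of them are equal if their tuples have the same closure, and are mutually singular otherwise.*

Thus $E$ has no conditional, one, or infinitely many, according as it has zero, one, or several admissible closures. The answer depends only on the generic seeds in $E$.

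Definition 2.3 assumes no density or continuity, so the proof has to exclude arbitrary singular measures. It attaches to each generic seed the germ of the set of data values that satisfy the same equations with that seed as $c$ does. Symmetries preserve this germ. The seeds with a given germ lie on level sets of one tuple $w$, and translations along those level sets force the measure to be proportional to $\lambda_w$.

## 4 The Bayes Rule for Bare Events

### 4.1 Events with a Unique Conditional

An event $E$ *pins* a generic tuple $w$ if $\lambda_w(E)>0$ and every generic seed in $E$ belongs to $\Omega_w$. The event is *regular* if, in addition, $\lambda_w(E)<\infty$.

**Theorem 4.1.** *Suppose that an event $E$ pins $w$. If $\lambda_w(E)<\infty$, then $Q_w$ is the only conditional given $E$. Otherwise there is none.*

For regular $E$ we denote the unique conditional by $\mathbb P(\cdot\mid E)$. An event of positive probability pins the empty tuple, so this notation extends the elementary one.

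**Corollary 4.2.** *The semantics $E\mapsto\mathbb P(\cdot\mid E)$ on regular events satisfies (L1) and (L2). Every semantics that satisfies these laws agrees with it wherever both are defined.*

### 4.2 Recovering the Bayes Rule

For any tuple $z$, choose a basis $w$, write $z=h(w)$, and put $\lambda_z=\lambda_w/Jh(w)$. By Proposition 3.1(2) and the chain rule, this does not depend on the basis.

**Theorem 4.3.** *Let $t$ be a statistic, and let $z$ be its value at some generic seed.*

1. *Among the points of $t^{-1}(z)$ near which $t$ has constant rank, the least rank is $\dim z$.*
2. *The restriction of $\lambda_z$ to $t^{-1}(z)$ is carried by the constant-rank points of rank $\dim z$. There it equals $\mathsf H^{d-\dim z}/Jt$.*
3. *The fiber pins every basis of $z$. It is regular exactly when $p_t(z):=\lambda_z(t^{-1}(z))$ is finite, and its conditional is then (1).*

Thus (L1) and (L2) force both the Jacobian and the minimal-rank rule at each such observation. The next theorem shows that these posteriors are statistically sound, including under repeated updating.

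**Theorem 4.4.** *Let $E$ be regular, and let $t$ be a statistic that is defined $\mathbb P(\cdot\mid E)$-almost surely. Write $\mu$ for the law of $t$ under $\mathbb P(\cdot\mid E)$. Then $E\cap t^{-1}(z)$ is regular for $\mu$-almost every $z$, and*
$$\mathbb P(A\mid E)=\int\mathbb P\big(A\mid E\cap t^{-1}(z)\big)\,\mu(dz).$$
*When $E=\Omega$, the function $p_t$ is a density of $\mu$ with respect to the $\sigma$-finite measure*
$$\Lambda=\sum_{n\ge0}\sum_{m=0}^n\mathsf H^m\!\restriction\{z\in\mathbb R^n:\dim z=m\}.$$

The observation base measure $\Lambda$ is the same for all programs over the library.

### 4.3 Inline Observations

An observation need not have the form `t(x) == c`.

**Corollary 4.5.** *Let $c\in\mathbb R^\ell$ be generic, and let $E$ be an event over $c$ that contains a generic seed. Suppose that each generic $x\in E$ solves a system $F(x_{\le d},c)=0$ from $\mathcal A$ whose derivative $\partial_cF$ is injective there. Then $E$ pins $c$. On the solution set of the system near $x$,*
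$$\lambda_c=\frac{J(\partial_cF)}{J(\partial_xF)}\ \mathsf H^{d-\ell}.\tag{3}$$

For the program in §1.1, $F=Y-cX$ and the numerator is $|X|$. At generic $c$, the predicate therefore selects the posterior of the statistic $Y/X$.

### 4.4 Every Conditional Comes from Statistics

**Theorem 4.6.** *Let $w$ be admissible for an event $E$, and let $\varepsilon>0$. There is a statistic $t$ with finitely many analytic pieces such that $t^{-1}(w)$ is a regular subset of $E$ and its Bayes posterior (1) is within $\varepsilon$ of $Q_w$ in total variation.*

Together with Theorem 3.2, this proves a form of Saad's thesis that conditioning must come from statistics. Under (L1) and (L2), every posterior is a mixture of limits of Bayes posteriors.

### 4.5 Revisiting the Paradoxes

**The diagonal.** For independent normal variables, $\{X=Y\}$ contains no generic seed. It has no conditional.

**Different data on different branches.** Jacobs (2021) and Saad (2026) discuss a program that flips a coin $B$ and then observes either a noisy height or a noisy weight:
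$$E=E_1\cup E_2,\qquad E_1=\{B=0,\ H'=c_1\},\qquad E_2=\{B=1,\ W'=c_2\}.$$
Let $(c_1,c_2)$ be generic. Each $E_i$ is regular and pins $c_i$. By the proof of Theorem 4.1, $\lambda_w(E_i)$ is zero if $c_i\notin\operatorname{cl}(w)$, and infinite if $\operatorname{cl}(w)\supsetneq\operatorname{cl}(c_i)$.

Hence there are exactly two admissible closures, and the conditionals are
$$\alpha\,\mathbb P(\cdot\mid E_1)+(1-\alpha)\,\mathbb P(\cdot\mid E_2),\qquad 0\le\alpha\le1.$$
Varying Jacobs's neighborhood widths produces exactly the interior of this segment.

**The great circle.** Let $Y$ be uniform on the sphere, sampled by its height and longitude. Let $E=\{u\cdot Y=0\}$ for a unit vector $u$. There are three cases.

- If $\dim u=0$, then $E$ has no generic seed and no conditional.
- If $\dim u=1$, write $u=h(w)$ with $w$ a generic real. At a generic seed in $E$ we have $h'(w)\cdot Y\ne0$, since otherwise $Y\subset\operatorname{cl}(w)$ although $\dim Y=2$. By (3), the unique conditional gives $Y$ a density proportional to $|h'(w)\cdot Y|$. This is Kolmogorov's cosine law.
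- If $\dim u=2$, almost every $y$ on the circle has $\dim(u,y)=3$ and $\dim y=2$. A seed in $E\cap\Omega_w$, for $w$ a basis of $y$, computes $u$ unless $Y=\pm y$. By Proposition 3.1(3), $w$ is admissible and $Q_w$ makes $Y$ uniform on $\{y,-y\}$. Mixing over $y$ gives many conditionals, including the uniform law.

## 5 Conditioning with Finitely Many Random Bits

Rational data are never generic. They can nevertheless be generic as far as short programs can tell.

An *arithmetic program of size $s$* reads $x\in(0,1)^s$, executes $s$ instructions, and returns at most $s$ of its operands. Each instruction sets a new register to $a+b$, $a-b$, $ab$, or `if a > 0 then b else c`. The operands are seeds, earlier registers, and the constant $1/2$.

A path $\rho$ fixes the outcomes of the tests and makes the output a polynomial map $t_\rho$. A point is *ordinary* if two conditions hold:

- Each polynomial tested on its path is either nonzero there or identically zero.
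- The derivative $Dt_\rho$ attains its maximal rank there.

The *Bayes measure* at $z$ is $\mathsf H^{s-m}/Jt$ on the ordinary points of $t^{-1}(z)$ that have the least rank $m$.

Call $x$ *$s$-paradoxical* if two programs of size $s$ have the same fiber through $x$, but their Bayes measures on that fiber are not positive multiples of each other. The two programs may be chosen after seeing $x$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $n,s\ge2$, and let the coordinates of $x$ be independent and uniform on $\{(2j+1)2^{-n-1}:0\le j<2^n\}$.*

1. *The probability that $x$ is $s$-paradoxical is at most $2^{Cs\log s-n}$.*
2. *If $s\ge Cn/\log n$, then every such $x$ is $s$-paradoxical.*

Up to a constant factor, the paradox appears when a program is long enough to contain an $n$-bit datum.

## 6 Language Design Considerations

**Data and constants.** A language must keep observed data separate from model constants. If the data of a null event are added to the library, the event loses all its generic seeds and has no conditional. This explains why the paradox cannot be avoided when all real constants are allowed.

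**Choice of library.** A conditional for a larger library is also a conditional for a smaller one. Enlarging the library can therefore remove the posterior of a regular event, but cannot change it.

**Jacobian.** Formula (3) differentiates an observation with respect to the data as well as the trace. The numerator is what makes repeated and rescaled equations harmless.

**Rank.** The minimal rank can be read from one generic execution of any program that produces $z$. It cannot be read from finitely many digits of $z$, because every level set of $\dim$ is dense.

**Special observations.** The statement `observe x*x == 4` has no conditional for normal `x`. A system may still evaluate (3) at $c=4$ for the family `x*x == c`. Its answer then depends on the family.

## 7 Related Work

### 7.1 Exact Conditioning in Probabilistic Programs

The closest work is Saad (2026), to whom rule (1) and the rank-stratified base measure for countably many paths are due. Wu et al. (2018) and Radul and Alexeev (2021) compare densities by dimension in more restricted settings. Shan and Ramsey (2017), Jacobs (2021), and Stein and Staton (2024) attach an expression or a neighborhood to each observation. We use only the event, at the price of excluding special observations that those languages accept.

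### 7.2 Conditional Probability Given a Null Event

Chang and Pollard (1997) present the standard account by disintegration. Easwaran (2019) surveys the case for making conditional probability relative to a partition. Tjur (1974) selects versions by continuity, while Bungert and Wacker (2020) and Trésor and Lukashchuk (2025) use a metric. Conditioning by a family of $\sigma$-finite measures goes back to Rényi (1955), and deriving distributions from invariance is a theme of Jaynes (2003).

Definition 2.3 is a countably additive form of *strong invariance*. Pruss (2021), building on Armstrong and Sudderth (1989), characterizes the existence of finitely additive, strongly invariant conditional probabilities by the absence of paradoxical sets.

Almost-everywhere uniqueness already suggests that countably many statistics can be given mutually consistent versions. It does not single out a posterior at an individual event. To our knowledge, the classification, the pointwise uniqueness theorem, and the size threshold are new.

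### 7.3 Mathematical Tools

Our closure operator is a real-analytic version of the one studied by Wilkie (2008). Lemma A.7 adapts the idea of a canonical base from model theory (Pillay 1996). Decomposition along an invariant is a standard step in ergodic theory (Farrell 1962; Varadarajan 1963). Section 5 uses Strassen's (1973) degree argument for straight-line programs and Brauer's (1939) method for computing constants.

## A Technical Lemmas

We repeatedly use two facts. Two $\mathcal A$-maps that agree at a generic point agree near it. Also, $J(AB)=J(A)J(B)$ when the matrix $A$ is injective and $B$ is surjective.

**Lemma A.1.** *Let an $\mathcal A$-map $f$ have constant rank $m$ near $a$. Let $g$ consist of $m$ of its components with independent differentials at $a$. Then $f=h\circ g$ near $a$ for an $\mathcal A$-immersion $h$.*

*Proof.* Complete $g$ by coordinate functions to a local diffeomorphism $(g,v)$. In these coordinates $\partial_vf=0$, by the rank assumption. Substituting a rational value for $v$ gives $h$. ∎

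**Lemma A.2.** *Let $a$ be generic.*

1. *The tuple $(a,v)$ is generic for almost every $v\in\mathbb R^k$.*
2. *An $\mathcal A$-map $f$ has constant rank near $a$, and $f(a)$ is generic if and only if $Df(a)$ is surjective.*
3. *If $b\in\mathbb R$ and $(a,b)$ is not generic, then $b\in\operatorname{cl}(a)$.*
4. *If $a\subset\operatorname{cl}(z)$, then $a$ extends by entries of $z$ to a basis of $z$. If $z$ is generic, then $|a|\le|z|$, with equality only when $\operatorname{cl}(a)=\operatorname{cl}(z)$.*

*Proof.* (1) Let $F\in\mathcal A$ be nonzero. If $F(a,\cdot)$ were identically zero, then $F(\cdot,q)\equiv0$ for every rational $q$, and so $F\equiv0$. Hence the zero set of $F(a,\cdot)$ is null. Take the union over the countably many $F$.

(2) The minors that vanish at $a$ vanish near $a$, so the rank is constant. If $Df(a)$ is surjective and $H(f(a))=0$, then $H\circ f$ vanishes near $a$. So $H$ vanishes on an open set and is zero. If $Df(a)$ is not surjective, Lemma A.1 expresses one entry of $f(a)$ through the others.

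(3) Take a nonzero $F$ with $F(a,b)=0$. As in (1), there is a least $j\ge1$ with $\partial_b^jF(a,b)\ne0$. Invert $(y,s)\mapsto(y,\partial_s^{j-1}F(y,s))$ near $(a,b)$, and evaluate the inverse at $(a,0)$.

(4) Add entries of $z$ for as long as the tuple remains generic, and apply (3). The inequality follows from (2). It also applies to the extended tuple, so in the case of equality no entries were added. ∎

A *chart* is an injective map $\psi:W\times V\to(0,1)^d$ on a box, with components in $\mathcal A$ and $|\det D\psi|=1$. For generic $w\in W$, the set $\psi(\{w\}\times V)$ is a *$w$-patch*. There are countably many $w$-patches. Replacing $\psi$ by $\psi\times\mathrm{id}$ increases $d$ without changing the patch as a subset of $\Omega$.

**Lemma A.3.** *Let $w\in\mathbb R^r$ be generic. Every seed in $\Omega_w$ lies in a $w$-patch. If $g$ consists of the first $r$ components of $\psi^{-1}$, then $\mathsf H^{d-r}/Jg$ on the patch is the image of Lebesgue measure on $V$.*

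*Proof.* Write $w=g(x_{\le d})$. By Lemma A.2(2), $g$ is a submersion near $x_{\le d}$, so it extends to a local diffeomorphism $\chi=(g,v)$. The map
$$(y,u)\mapsto\big(\chi(y),\ u/\det D\chi(y)\big)$$
has determinant one. Its local inverse at $x_{\le d+1}$ is the required chart.

For the second claim, let $M=D\psi$. The matrices $M^\top M$ and $M^{-1}M^{-\top}$ are mutually inverse and have determinant one. Their complementary principal minors are therefore equal, which gives $J(\partial_v\psi)=Jg$. ∎

The proof of Proposition 3.1 uses only the lemmas above, so we may now use $\lambda_w$.

**Lemma A.4.** *For every event $E$ and generic $w$, $\lambda_w$-almost every seed in $E$ lies in a $w$-patch contained in $E$.*

*Proof.* In the coordinates of a patch, a basic set is defined by analytic equations and strict inequalities in $v$. On each connected component of its domain, an equation holds either identically or on a null set. So almost every solution is an interior point of the solution set. ∎

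**Lemma A.5.** *Every conditional $Q$ given an event $E$ is concentrated on generic seeds.*

*Proof.* Let $x\in E$ be nongeneric. For large $d$, the prefix $x_{\le d}$ lies in a basic set $C\subset E$ and is a zero of some nonzero $F\in\mathcal A$. After replacing $F$ by a derivative, we may assume that $F$ vanishes there and $\nabla F$ does not.

Use $F$ as the first of a system of local coordinates, and let $\kappa$ double that coordinate. Choose a small box $B$ around $x_{\le d}$ on which $\kappa$ is injective, takes values in $(0,1)^d$, and has $\det D\kappa>1$. On $A=C\cap B\cap\{F=0\}$, the map $\kappa$ is the identity and $\det D\kappa=2$.

The symmetry $(y,u)\mapsto(\kappa(y),u/\det D\kappa(y))$ maps $A\times(0,1)$ onto $A\times(0,\frac12)$. A translation maps the latter onto $A\times(\frac12,1)$. All three sets lie in $E$. Hence $Q(A)\ge2Q(A)$, and $Q(A)=0$. Countably many such sets $A$ cover the nongeneric part of $E$. ∎

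**Lemma A.6.** *Let $Q$ be a conditional given $E$, and let $w$ be generic. There is a constant $\alpha$ such that $Q=\alpha\lambda_w$ on every $w$-patch contained in $E$.*

*Proof.* Take two such patches, possibly equal, with charts $\psi,\psi'$ of the same depth $d>|w|$. Let $q,q'$ be the finite measures that $Q$ induces on $V,V'$.

Let $C\subset V$ be a box and $e$ a rational vector with $C+e\subset V'$. The map
$$\psi(y,v)\mapsto\psi'(y,v+e),\qquad y\in W\cap W',\quad v\in C,$$
is a symmetry. Hence $q(A)=q'(A+e)$ for all Borel $A\subset C$.

Taking equal charts shows that $q$ is invariant under rational translations within $V$, so it is a multiple of Lebesgue measure. Taking different charts shows that the multiples agree. The multiple is the ratio of the total masses of $Q$ and $\lambda_w$ on the patch, so it does not depend on $d$. Since $d$ can be arbitrarily large, the claim follows. ∎

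**Lemma A.7.** *Let $E$ be an event. There is a Borel map $\tau$ from the generic seeds to a standard Borel space with the following properties.*

1. *Every symmetry preserves $\tau$.*
2. *For each value $\xi$ of $\tau$ there is a generic tuple $w_\xi$ such that every generic $x\in E$ with $\tau(x)=\xi$ lies in a $w_\xi$-patch contained in $E$.*

*Proof.* Let $E$ be an event over $c$. By passing to a basis, we may assume that $c$ is generic.

*Step 1: the invariant.* For a generic seed $x$, consider the index sets $I$ for which $(x_{\le d},c_I)$ is generic for all $d$. Take the first maximal one in a fixed ordering. By Lemma A.2(3),
$$c=\theta(x_{\le d},c_I)$$
for some $d$ and some $\theta$ with components in $\mathcal A$. Let $\tau(x)$ consist of $I$ and the germ at $c_I$ of $s\mapsto\theta(x_{\le d},s)$, recorded by its Taylor coefficients.

Two choices of $\theta$ agree at a generic point, so $\tau$ is well defined. It is Borel because there are countably many choices, each valid on a Borel set. If $f$ is a symmetry, then $x$ and $f(x)$ have the same $I$ by Lemma A.2(2). The map $\theta(f^{-1}(\cdot),\cdot)$ serves for $f(x)$ and gives the same germ. This proves (1).

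*Step 2: the tuple.* Fix a value $\xi=(I,\vartheta)$ and a representative of the germ $\vartheta$. For a small box $B\ni c_I$, let $K_B$ be the union of the closures of all finite tuples of entries of the vectors $\vartheta(q)$, with $q\in B$ rational. When $I$ is empty, this means $K_B=\operatorname{cl}(c)$.

If $\tau(x)=\xi$, then $\vartheta(q)=\theta(x_{\le d},q)$ for $q$ near $c_I$. Thus $K_B\subset\operatorname{cl}(x_{\le d})$ for all sufficiently small $B$. By Lemma A.2(3) and (4), such a $K_B$ is the closure of a generic tuple of length at most $d$.

Choose $B_0$ to minimize this length, and let $w=w_\xi$ be the corresponding tuple. Then $K_B=\operatorname{cl}(w)$ for every box $B$ with $c_I\in B\subset B_0$. It follows that $w\subset\operatorname{cl}(x)$ for *every* $x$ with $\tau(x)=\xi$.

*Step 3: the patch.* Let $x\in E$ have $\tau(x)=\xi$. By Lemma A.3, write $x_{\le d}=\psi(w,v_0)$ for a chart $\psi$. Take $d$ large enough for $\theta$ and for a basic subset of $E$ containing $x$. Put
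$$\Theta(y,v,s)=\theta(\psi(y,v),s).$$
The point $(w,v_0,c_I)$ is generic by Lemma A.2(2).

For rational $q$ near $c_I$, Step 2 gives $\Theta(w,v_0,q)=h_q(w)$ for some $\mathcal A$-map $h_q$. Since $(w,v_0)$ is generic, $\Theta(y,v,q)=h_q(y)$ near that point. Hence $\partial_v\Theta(w,v_0,q)=0$.

By continuity, $\partial_v\Theta$ vanishes at $(w,v_0,c_I)$. By genericity, it vanishes nearby. Therefore
$$\Theta(w,v,c_I)=c\quad\text{for all $v$ near }v_0.$$

Now let $F(x_{\le d},c)=0$ be an equation of the basic set. The function $F(\psi(y,v),\Theta(y,v,s))$ vanishes at the generic point $(w,v_0,c_I)$, and so vanishes nearby. Setting $y=w$ and $s=c_I$ gives $F(\psi(w,v),c)=0$ for $v$ near $v_0$. The strict inequalities also persist. So a smaller patch around $x$ lies in $E$. ∎

## B Deferred Proofs

**Proof of Proposition 2.4.** Let $f$ be a symmetry. Invariance is trivial on its fixed set. The rest of its domain is covered by countably many boxes $B$ with $B\cap f(B)=\varnothing$. Fix one, and put $D=B\cap E\cap f^{-1}(E)$.

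Events are closed under finite unions, finite intersections, and images and preimages under symmetries. For a box $C\subset B$ of any depth, the set $F=(C\cap D)\cup f(C\cap D)$ is therefore an event contained in $E$. The swap of $f|_B$ exchanges its two parts.

If $Q_E(F)>0$, then (L1) and (L2) give $Q_E(C\cap D)=Q_E(f(C\cap D))$. If $Q_E(F)=0$, both sides vanish. The boxes form a generating $\pi$-system, so the identity extends to all Borel subsets of $D$. ∎

**Proof of Proposition 3.1.** In local coordinates $(g,v)$, the measure in (2) is equivalent to $dv$. By Lemma A.2(1) and (2), it is concentrated on generic seeds, which lie in $\Omega_w$.

If two level sets $\{g=w\}$ and $\{g'=w\}$ share a generic seed, then $g=g'$ near that seed. So the two measures agree on the overlap. Countably many level sets cover $\Omega_w$, by Lemma A.3. This gives existence, uniqueness, and $\sigma$-finiteness.

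(1) A symmetry $f$ preserves $\Omega_w$. If $\psi$ is a chart, then $f\circ\psi$ is locally a chart. Apply Lemma A.3.

(2) We have $\Omega_{w'}=\Omega_w$, and $J(h\circ g)=|\det Dh(w)|\,Jg$ on $\{g=w\}$.

(3) The tuple $(w,b)$ is generic by Lemma A.2(3). In a chart of any depth $d$, the tuple $(w,b,v)$ is then generic for almost every $v$. For these $v$ we have $b\notin\operatorname{cl}(w,v)=\operatorname{cl}(x_{\le d})$. ∎

**Proof of Theorem 3.2.** By Proposition 3.1(1), each $Q_w$ is a conditional, and so is every mixture of them.

Conversely, let $Q$ be a conditional. By Lemma A.5, the map $\tau$ of Lemma A.7 is defined $Q$-almost surely. Disintegrate along it:
$$Q=\int Q^\xi\,\nu(d\xi).$$
Let $f$ be a symmetry and $D=E\cap f^{-1}(E)$. Then $f$ carries $Q|_D$ to $Q|_{f(D)}$ and preserves $\tau$. By uniqueness of disintegration, it carries $Q^\xi|_D$ to $Q^\xi|_{f(D)}$ for almost every $\xi$.

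Only countably many symmetries have components in $\mathcal A$ on a box, and every symmetry is a countable union of these. Hence almost every $Q^\xi$ is itself a conditional given $E$, concentrated on $\{\tau=\xi\}$.

Fix such a $\xi$, put $w=w_\xi$, and let $E'$ be the union of the $w$-patches contained in $E$. Lemma A.7 gives $Q^\xi(E')=1$. Lemma A.6 gives $Q^\xi=\alpha\lambda_w$ on $E'$. Lemma A.4 gives $\lambda_w(E\setminus E')=0$. Thus $w$ is admissible and $Q^\xi=Q_w$.

Equal closures give equal measures, by Proposition 3.1(2). If the closures differ, then after exchanging the tuples if necessary, some entry of $w'$ lies outside $\operatorname{cl}(w)$. Proposition 3.1(3) gives $\lambda_w(\Omega_{w'})=0$, so the measures are singular.

If $Q_w$ is a proper convex combination of two conditionals, both are concentrated on the $w$-patches in $E$. Both then equal $Q_w$, by Lemma A.6. Finally, if $Q$ is extreme, then $\xi\mapsto Q^\xi$ is almost surely constant, since otherwise splitting $\nu$ would split $Q$. So $Q$ is one of the $Q_w$. ∎

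**Proof of Theorem 4.1.** Suppose $\lambda_{w'}(E)>0$. Every generic seed in $E$ lies in $\Omega_w$, so Proposition 3.1(3) gives $w\subset\operatorname{cl}(w')$.

Suppose further that $\operatorname{cl}(w')\ne\operatorname{cl}(w)$. After a change of basis, $w'=(w,b)$ with $b\in\mathbb R^j$ and $j\ge1$. By Lemma A.4, $E$ contains a $w$-patch. Increase its depth so that its chart has domain $W\times V_1\times V_2$ with $V_1\subset\mathbb R^j$.

For each rational $e$ with $b+e\in V_1$, the chart $(y,y',v)\mapsto\psi(y,y'+e,v)$ defines a $w'$-patch in $E$. There are infinitely many of these patches. They are disjoint, and each has $\lambda_{w'}$-measure equal to the volume of $V_2$. Hence $\lambda_{w'}(E)=\infty$.

So $\operatorname{cl}(w)$ is the only closure that can be admissible. Apply Theorem 3.2. ∎

**Proof of Corollary 4.2.** Swaps preserve $\lambda_w$, which gives (L1). If $E$ is regular and pins $w$, then so does every subevent of positive conditional probability, which gives (L2). The last claim follows from Proposition 2.4 and Theorem 4.1. ∎

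**Proof of Theorem 4.3.** Let $t$ have constant rank $m$ near a point $x$ of the fiber. Write $t=h\circ g$ as in Lemma A.1. Then $g(x)$ has length $m$ and the same closure as $z$. So $m\ge\dim z$, with equality exactly when $g(x)$ is generic.

By Lemma A.2(2), every generic seed in the fiber is a constant-rank point at which equality holds. This proves (1), and it shows that $\lambda_z$ on the fiber is carried by the points of rank $\dim z$.

At such a point, $w=g(x)$ is a basis of $z$ and the fiber is locally $\{g=w\}$. There
$$\lambda_z=\frac{\mathsf H^{d-m}}{Jh(w)\,Jg}=\frac{\mathsf H^{d-m}}{Jt},$$
which proves (2). This measure is nonzero, and every generic seed in the fiber computes $z$. So the fiber pins $w$, and (3) follows from Theorem 4.1. ∎

**Proof of Theorem 4.4.** Let $E$ pin $w$. For a tuple $z$, choose a subtuple $y$ such that $(w,y)$ is a basis of $(w,z)$. Write $z=h(w,y)$ and define
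$$\lambda_{z|w}=\lambda_{(w,y)}\big/J(\partial_yh(w,y)).$$
By Proposition 3.1(2) and the chain rule, this does not depend on the choice of $y$.

Let $\Lambda_w$ be the sum over $n$ and $j$ of $\mathsf H^j$ restricted to $\{z\in\mathbb R^n:\dim(w,z)=|w|+j\}$. These sets are disjoint and Borel, and each is covered by countably many $j$-dimensional analytic graphs. So $\Lambda_w$ is $\sigma$-finite. We claim that for Borel $A\subset\operatorname{dom}t$,
$$\lambda_w(A)=\int\lambda_{z|w}\big(A\cap t^{-1}(z)\big)\,\Lambda_w(dz).\tag{4}$$

Both sides are carried by $\Omega_w$. Given $x\in\Omega_w\cap\operatorname{dom}t$, choose $y_0$ and $h$ as above for $z=t(x)$. Take a chart $\psi(w',y,v)$ for a $(w,y_0)$-patch around $x$. By genericity, after shrinking the chart,
$$t(\psi(w',y,v))=h(w',y),$$
and the components of $h$ indexed by the chosen subtuple equal $y$. The same chart defines a $w$-patch. Countably many such $w$-patches cover $\Omega_w\cap\operatorname{dom}t$, so we may assume that $A$ lies in one of them.

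By Lemma A.3 and Fubini's theorem,
$$\lambda_w(A)=\int\lambda_{(w,y)}\big(A\cap t^{-1}(h(w,y))\big)\,dy.$$
The integral runs over the conull set of $y$ for which $(w,y)$ is generic. For other $y$, the corresponding slice of $A$ has no generic seed and contributes nothing to (4). The area formula for the injective immersion $y\mapsto h(w,y)$ now gives (4), including measurability of the integrand.

Apply (4) to subsets of $E\cap\operatorname{dom}t$. It shows that $\mu$ has density $\lambda_{z|w}(E\cap t^{-1}(z))/\lambda_w(E)$ with respect to $\Lambda_w$. This density is positive and finite $\mu$-almost everywhere. For such $z$, the event $E\cap t^{-1}(z)$ pins $(w,y)$ and is regular. Normalizing (4) gives the stated identity. When $E=\Omega$, the tuple $w$ is empty, so $\lambda_{z|w}=\lambda_z$ and $\Lambda_w=\Lambda$. ∎

**Proof of Corollary 4.5.** Choose $\ell$ of the equations whose derivative in $c$ is invertible. Local inversion solves them as $c=g(x_{\le d})$ for an $\mathcal A$-map $g$. Hence $x\in\Omega_c$, and $g$ is a submersion by Lemma A.2(2).

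Any library function $H$ with $H(x_{\le d},c)=0$ satisfies $H(y,g(y))=0$ near $x_{\le d}$, by genericity. Applied to the equations of a basic set, this shows that $E$ contains a neighborhood of $x$ in $\{g=c\}$. Thus $\lambda_c(E)>0$, and $E$ pins $c$.

Applied to $F$, it shows that the solution set is locally $\{g=c\}$ and that $\partial_xF=-\partial_cF\,Dg$. Therefore $J(\partial_xF)=J(\partial_cF)\,Jg$, and (3) follows from (2). ∎

**Proof of Theorem 4.6.** We may assume $\varepsilon<1$. By Lemma A.4, finitely many $w$-patches $S_1,\dots,S_N\subset E$ have total $Q_w$-mass above $1-\varepsilon$. Give their charts $\psi_j$ a common depth $d$. By inner regularity, there are disjoint compact sets $C_j\subset S_j$ in $(0,1)^d$ whose total mass is still above $1-\varepsilon$.

Cover $C_j$ by a finite union $U_j$ of boxes inside the image of $\psi_j$, keeping the sets $U_j$ disjoint. On $U_j$, let $t$ consist of the first $|w|$ components of $\psi_j^{-1}$. Off the closures of the $U_j$, let $t$ be a tuple of $|w|+1$ zeros.

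Then $t$ is a statistic with $t^{-1}(w)=\bigcup_j(U_j\cap S_j)\subset E$. This fiber is regular, pins $w$, and has $Q_w$-mass above $1-\varepsilon$. By Theorem 4.3, its Bayes posterior is $Q_w(\cdot\mid t^{-1}(w))$, which is within $\varepsilon$ of $Q_w$. ∎

**Proof of Theorem 5.1.** The *degree* of a complex algebraic set will mean the sum of the degrees of its irreducible components. We use three facts from Heintz (1983):

- The degree of an intersection is at most the product of the degrees.
- Passing to the closure of a linear image does not increase degree.
- A proper algebraic subset of degree $\delta$ lies in the zero set of a nonzero polynomial of degree at most $\delta$.

We also use the Schwartz–Zippel lemma (Schwartz 1980): a nonzero polynomial of degree $\delta$ vanishes at our random $x$ with probability at most $\delta2^{-n}$.

*Part (1).* There are $2^{O(s\log s)}$ pairs of programs $t,t'$. Fix one pair. It suffices to construct $2^{O(s)}$ nonzero polynomials of degree $2^{O(s)}$ such that the pair gives no paradox at any $x$ outside their zero sets.

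*Step 1: the exceptional polynomials.* Let $\mathcal H$ be the following set of polynomials in $(x,y)\in\mathbb C^{2s}$:

- the tested polynomials and Jacobian minors of every path of either program, evaluated at $x$ or at $y$;
- the components of $t_\pi(x)-t_\rho(y)$ and of $t'_{\pi'}(x)-t'_{\rho'}(y)$, for all pairs of paths.

It has $2^{O(s)}$ members, each of degree at most $s2^s$.

For paths $\pi,\rho$ of $t$ and a set $I$ of $m$ outputs, let
$$W=\{(x,y)\in\mathbb C^{2s}:\ t_{\pi,I}(x)=t_{\rho,I}(y)\}.$$
Introducing the registers of both runs as variables exhibits $W$ as a linear image of a set defined by at most $2s$ quadratic equations and some linear ones. Hence $\deg W\le4^s$.

Take a component $W_0$ of dimension $2s-m$, a polynomial $H\in\mathcal H$ that is not identically zero on $W_0$, and a set $L$ of $s-m$ coordinates of $y$. The set $W_0\cap\{H=0\}$ has dimension below $2s-m$. Its projection to $(x,y_L)$ therefore lies in the zero set of a nonzero polynomial $N$ of degree $2^{O(s)}$.

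Regard $N$ as a polynomial in $y_L$, and declare one of its nonzero coefficients exceptional. Do this for all the choices above, and likewise for $t'$. Also declare exceptional every nonzero member of $\mathcal H$ that depends only on $x$. The number and degrees of the exceptional polynomials are $2^{O(s)}$.

*Step 2: equations propagate.* Let $x$ avoid their zeros, and suppose that $t$ and $t'$ have the same fiber $E$ through $x$. Then $x$ is ordinary for both programs. Call its paths $\pi$ and $\pi'$, and put $z=t(x)$.

Let $y\in E$ be ordinary for $t$, with path $\rho$ and rank $m$. Choose $I$ and $L$ so that the derivative of $t_{\rho,I}$ in the coordinates outside $L$ is invertible at $y$.

Near $(x,y)$, the set $W$ is a smooth graph over $(x,y_L)$, so it lies in a single component $W_0$. Let $M$ denote its real points. By constant rank, $E$ near $y$ is the slice of $M$ over $x$, and it is parameterized by $y_L$. Each polynomial $N(x,\cdot)$ is nonzero. Hence almost every $y$ on this piece of $E$ has the following property:

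> (∗) Every $H\in\mathcal H$ that vanishes at $(x,y)$ vanishes on $M$ near $(x,y)$.

*Step 3: comparing the measures.* Fix $y$ with property (∗). Then $t_\pi(\tilde x)=t_\rho(\tilde y)$ on $M$. Since $M$ is a graph over $(x,y_L)$, the map $t_\pi$ factors locally through $t_\rho$. So the rank of $t$ at $x$ is at most $m$. Thus $x$ has the least rank among the ordinary points of $E$. The same holds for $t'$.

Now suppose that $m$ equals this least rank. Write $t_\rho=h\circ t_{\rho,I}$ near $y$. Then $t_\pi=h\circ t_{\pi,I}$ near $x$, so $t_{\pi,I}$ is a submersion there. Consequently $M$ also projects onto a neighborhood of $y$. By (∗), every member of $\mathcal H$ that depends only on $y$ and vanishes at $y$ is identically zero. So $y$ is ordinary for $t'$, with some path $\rho'$.

Because $y\in E$, property (∗) also gives $t'_{\pi'}(\tilde x)=t'_{\rho'}(\tilde y)$ on $M$. Compose $t'_{\pi'}$ with a local section of $t_{\pi,I}$ through $x$, and call the result $h'$. Since $M$ is the fiber product of two submersions,
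$$t'=h'\circ t_{\pi,I}\ \text{ near }x,\qquad t'=h'\circ t_{\rho,I}\ \text{ near }y.$$

Thus $t'$ has the same rank $m'\le m$ at $x$ and at $y$. Points $y$ of this kind exist near $x$, so exchanging the two programs gives $m'=m$. It follows that
$$\frac{Jt'(y)}{Jt(y)}=\frac{Jh'(z_I)}{Jh(z_I)}=\frac{Jt'(x)}{Jt(x)}.$$

Almost every point for the Bayes measure of $t$ is therefore an ordinary point of least rank for $t'$, and the two densities there have a constant ratio. The same holds with the programs exchanged. So the two Bayes measures are proportional.

*Part (2).* Put $z=x_1$ and take
$$t(y)=y_1,\qquad t'(y)=(y_1-z)\big(y_2+\tfrac12\big).$$
Both fibers through $x$ equal $\{y_1=z\}$. The Bayes measures have densities $1$ and $1/(y_2+\frac12)$, which are not proportional.

It remains to compute the constant $z$. Let $b=\lceil\frac12\log_2n\rceil$. Compute $2^{-b}$ and the integers $0,\dots,2^b-1$ with $O(\sqrt n)$ instructions. The number $z$ has $\lceil(n+1)/b\rceil$ digits in base $2^b$, so Horner's rule evaluates it with $O(n/\log n)$ further instructions. ∎
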